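# A Direct Proof of Level Boundedness for Expected Residual Minimization in Monotone Stochastic NCP and Stochastic MPEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chen and Fukushima introduced an expected residual for stochastic nonlinear complementarity problems (SNCP). They showed that it has bounded level sets when the mean mapping is continuous and monotone and its complementarity problem has a nonempty bounded solution set. Their proof relies on an outside theorem that supplies a strictly feasible point. We give a short, self-contained proof that needs no such point and also shows that the residual grows at least linearly at infinity. The same argument proves their level set theorem for stochastic mathematical programs with equilibrium constraints (SMPEC). Continuity of the mean mapping is implicit in their statement, and an example shows that it cannot be omitted.

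**Key words.** Stochastic complementarity problem, expected residual minimization, restricted NCP function, monotone mapping, level set.

**Mathematics Subject Classification.** 90C33, 90C15.

## 1 Introduction

For a mapping $f:\Re^n_+\to\Re^n$, the nonlinear complementarity problem NCP($f$) asks for a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0.$$

If $f$ is replaced by a random mapping $F(\cdot,\omega)$, one vector will rarely satisfy these conditions for almost every $\omega$. One may then solve NCP($f$) for the mean mapping $f(x):=\mathbb E[F(x,\omega)]$. Alternatively, one may use the expected residual minimization (ERM) formulation of Chen and Fukushima [3].

Chen, Zhang and Fukushima [4] related the solution sets of these two formulations in the monotone affine case. Lin, Chen and Fukushima [7] treated nonlinear mappings with a new residual $\theta_1$. Their main level set result [7, Theorem 3.1] says that $\theta_1$ has bounded level sets if $f$ is monotone and NCP($f$) has a nonempty bounded solution set, with $f$ understood to be continuous.

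The hard step in their proof is the existence of a strictly feasible point, that is, a vector $\bar x\ge0$ with $f(\bar x)>0$. For this step they cite Chen, Chen and Kanzow [2]; see He and Ng [6] for a more general result. The contributions of this note are as follows.

- We prove the theorem without strict feasibility. One scalar inequality shows that an unbounded level set would produce a ray of solutions of NCP($f$). The only general fact needed is that a bounded sequence in $\Re^n$ has a convergent subsequence.

- We obtain the SMPEC result [7, Theorem 4.1] in the same way. There the upper-level set is compact, the mean objective is bounded below, and the lower-level mean mappings satisfy the hypotheses above and depend continuously on the upper-level variable.

The ingredients have precedents. The passage from a recession direction to a ray of solutions is the easy half of a known criterion for bounded solution sets; see Crouzeix [5] and Rockafellar and Wets [9, Exercise 12.52], restated in [1, Lemma 1]. It uses a limiting device due to Minty [8]. An estimate like (3.2) below, with $y$ fixed at the solution, occurs in the error bound [7, Theorem 3.5] for strongly monotone mappings. Our observation is that this estimate, used for *every* $y\ge0$, leads straight to the recession direction. All of these steps are proved below.

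## 2 Restricted NCP Functions

A restricted NCP function, in the sense of Yamashita [10], is a function $\phi(a,b)$ which, for $a\ge0$, vanishes exactly when $b\ge0$ and $ab=0$. With $t_+:=\max(t,0)$, the three functions proposed in [7] are

$$\phi_1(a,b):=(ab)_++(-b)_+,\qquad \phi_2(a,b):=(ab)_+^2+(-b)_+^2,\qquad \phi_3(a,b):=a^2b^2+(-b)_+^2 .$$

The main proof uses the following property of the nonnegative function $\phi_1$:

$$(a-s)b=ab+s(-b)\le(1+s)\,\phi_1(a,b),\qquad \forall a,s\ge0,\ \forall b\in\Re. \tag{2.1}$$

## 3 ERM Formulation for SNCP

Let $F:\Re^n_+\times\Omega\to\Re^n$ be integrable in $\omega$ for each $x$, and put $f(x):=\mathbb E[F(x,\omega)]$. For $j=1,2,3$, the ERM objective and its level sets are

$$\theta_j(x):=\sum_{i=1}^n\mathbb E\big[\phi_j(x_i,F_i(x,\omega))\big],\qquad L^+_{\theta_j}(c):=\{x\ge0\mid\theta_j(x)\le c\}.$$

The mapping $f$ is monotone on $\Re^n_+$ if $(x-y)^T(f(x)-f(y))\ge0$ for all $x,y\ge0$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$th coordinate vector.

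### 3.1 Level Boundedness

**Theorem 3.1** *Let $f$ be continuous and monotone on $\Re^n_+$, and let the solution set of NCP($f$) be nonempty and bounded. Then*

$$\liminf_{x\ge0,\ \|x\|\to\infty}\frac{\theta_1(x)}{\|x\|}>0. \tag{3.1}$$

*In particular, $L^+_{\theta_1}(c)$ is bounded for every $c\ge0$.*

**Proof.** For $x,y\ge0$, monotonicity and (2.1) give

$$(x-y)^Tf(y)\le(x-y)^Tf(x)=\sum_{i=1}^n\mathbb E\big[(x_i-y_i)F_i(x,\omega)\big]\le(1+\|y\|)\,\theta_1(x). \tag{3.2}$$

If (3.1) fails, there are $x^k\ge0$ with $\|x^k\|\to\infty$ and $\theta_1(x^k)/\|x^k\|\to0$. Along a subsequence, $x^k/\|x^k\|$ tends to a unit vector $d\ge0$. Put $x=x^k$ in (3.2), divide by $\|x^k\|$, and let $k\to\infty$ with $y$ fixed. This yields

$$d^Tf(y)\le0,\qquad\forall y\ge0. \tag{3.3}$$

Let $x^*$ solve NCP($f$), and let $z:=x^*+td$ with $t\ge0$. By (3.3) and monotonicity,

$$(z-y)^Tf(y)\le(x^*-y)^Tf(y)\le(x^*-y)^Tf(x^*)=-y^Tf(x^*)\le0,\qquad\forall y\ge0.$$

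For $0<\varepsilon<1$, the choices $y=z+\varepsilon e_i$ and $y=(1-\varepsilon)z$ give

$$f_i(z+\varepsilon e_i)\ge0,\qquad z^Tf((1-\varepsilon)z)\le0.$$

Letting $\varepsilon\downarrow0$, we get $f(z)\ge0$ and $z^Tf(z)\le0$. Since $z\ge0$, it follows that $z=x^*+td$ solves NCP($f$) for every $t\ge0$. This contradicts the boundedness of the solution set. ■

The other two residuals are handled by comparison, as in [7].

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the sets $L^+_{\theta_2}(c)$ and $L^+_{\theta_3}(c)$ are bounded for every $c\ge0$.*

**Proof.** For $a\ge0$, at most one of $(ab)_+$ and $(-b)_+$ is nonzero, so $\phi_1^2=\phi_2\le\phi_3$. The Cauchy–Schwarz inequality then gives $\theta_1^2\le n\theta_2\le n\theta_3$ on $\Re^n_+$. Hence both sets lie in $L^+_{\theta_1}(\sqrt{nc})$. ■

### 3.2 Comparison with the Strict Feasibility Argument

The two proofs differ in the order of two quantifiers. Let $y$ range over $\Re^n_+$ and $d$ over its unit vectors, and consider the following statements.

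- **(A)** There is a $y$ such that $d^Tf(y)>0$ for every $d$.
- **(B)** For every $d$ there is a $y$ such that $d^Tf(y)>0$.

Statement (A) is strict feasibility, which the proof in [7] requires. It asks for one point satisfying $n$ nonlinear inequalities at once. The usual way to find that point is to solve a perturbed problem such as NCP($f-\varepsilon\mathbf 1$), where $\mathbf 1=(1,\dots,1)^T$. This takes an existence theorem, from degree theory, fixed point theory or monotone operator theory, together with an argument that solutions do not escape to infinity under the perturbation. The level set estimates and their own limit argument come afterwards.

Statement (B) follows from the last paragraph of the proof of Theorem 3.1. It suffices because (3.2) holds for all $y$, so the test point may depend on the direction. Thus the existence theorem and the perturbed problem are both eliminated, and only one unbounded sequence has to be examined.

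### 3.3 Continuity of the Mean Mapping

In [7], $F$ is assumed continuous and mean mappings are treated as continuous. This is explicit in the proof of [7, Theorem 4.1]. It is also implicit in the appeal to [2], whose setting is continuously differentiable mappings.

For continuous $F$, dominated convergence gives continuity of $f$ whenever $\|F(x,\cdot)\|$ has an integrable bound locally uniformly in $x$, for instance when $\Omega$ is compact. Without continuity of $f$ the theorem is false, even for continuous $F$, as the next example shows. Our explicit hypothesis therefore only records what [7] already uses.

**Example 3.1** Let $\omega$ have density $\exp(-\omega)$ on $\Omega:=[0,\infty)$, and define the continuous mapping

$$F(x,\omega):=\Big(0,\ (1+x_1)\,x_2\exp\big((1-x_2)\omega\big)-x_1\Big)^T,\qquad x\in\Re^2_+ .$$

Integration gives $f_1\equiv0$ and

$$f_2(x)=\begin{cases}1,& x_2>0,\\ -x_1,& x_2=0.\end{cases}$$

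The product $(x-y)^T(f(x)-f(y))$ vanishes unless exactly one of $x_2,y_2$ is zero. If, say, $x_2>0=y_2$, it equals $x_2(1+y_1)>0$. So $f$ is monotone.

A solution of NCP($f$) must have $x_2=0$ by complementarity, and then $x_1=0$ by feasibility. The solution set is therefore $\{0\}$. However, $F((t,1),\omega)=(0,1)^T$ for all $\omega$, so $\theta_1(t,1)=1$ for all $t\ge0$. Hence $L^+_{\theta_1}(1)$ is unbounded.

## 4 ERM Formulation for SMPEC

The SMPEC in [7] minimizes $\mathbb E[u(x,y,\omega)]$ over $x\in X\subseteq\Re^n$ and $y\in\Re^m$, subject to $0\le y\perp G(x,y,\omega)\ge0$ almost surely. For a penalty parameter $\rho>0$, its ERM formulation minimizes

$$\zeta_1(x,y):=\mathbb E[u(x,y,\omega)]+\rho\sum_{i=1}^m\mathbb E\big[\phi_1(y_i,G_i(x,y,\omega))\big]$$

over $X\times\Re^m_+$. We take $u$ and $G$ to be integrable in $\omega$ and put $g(x,y):=\mathbb E[G(x,y,\omega)]$.

**Theorem 4.1** *Assume the following.*

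1. *$X$ is compact.*
2. *There is a constant $\tau$ with $\mathbb E[u(x,y,\omega)]\ge\tau$ on $X\times\Re^m_+$.*
3. *On $X\times\Re^m_+$, the mapping $g$ is continuous in $x$ for fixed $y$, and in $y$ for fixed $x$.*
4. *For every $x\in X$, the mapping $g(x,\cdot)$ is monotone on $\Re^m_+$, and the solution set of NCP($g(x,\cdot)$) is nonempty and bounded.*

*Then $\{(x,y)\in X\times\Re^m_+\mid\zeta_1(x,y)\le c\}$ is bounded for every $c\in\Re$.*

**Proof.** Otherwise, by compactness, this set contains a sequence $(x^k,y^k)$ such that $x^k\to\bar x\in X$, $\|y^k\|\to\infty$, and $y^k/\|y^k\|$ tends to a unit vector $d\ge0$. Inequality (3.2), applied to $G(x^k,\cdot,\cdot)$, gives

$$(y^k-v)^Tg(x^k,v)\le(1+\|v\|)\,\frac{c-\tau}{\rho},\qquad\forall v\ge0.$$

Dividing by $\|y^k\|$ and letting $k\to\infty$, we obtain $d^Tg(\bar x,v)\le0$ for all $v\ge0$. This is (3.3) for the mapping $g(\bar x,\cdot)$. The last paragraph of the proof of Theorem 3.1 now produces a ray of solutions of NCP($g(\bar x,\cdot)$), contrary to assumption 4. ■

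## 5 Conclusions

For continuous monotone mean mappings with nonempty bounded solution sets, the SNCP and SMPEC level set theorems of [7] follow from the scalar inequality (2.1) and one recession direction. Neither a strictly feasible point nor an existence theorem is needed. Example 3.1 shows that continuity of the mean mapping cannot be dropped.
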